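# Optimal Procrastination for EV Charging with a Finite, Lossy Battery under Net Energy Metering

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a prosumer who schedules EV charging, flexible loads and a battery against random solar generation under a net energy metering tariff. Jeon, Tong and Zhao found the optimal policy when the battery never reaches its state-of-charge limits. We remove this assumption. For every capacity and round-trip efficiency $\eta$, a procrastination threshold policy is optimal, and we determine how it responds to current generation when the forecast is held fixed. With a lossless battery, the EV and battery decisions are nondecreasing in generation. With a lossy battery, more generation can reduce EV charging or increase discharging, at a rate of at most $\eta/(1-\eta)$. Our slope bounds have a converse within each battery mode: after scaling, every dispatch curve with positive EV charging that satisfies them strictly is the unique optimum of an instance with at most three intervals. The exact policy uses a two-dimensional value function. For independent generation with known distributions and bounded variance, we also give a policy based on a one-dimensional recursion. Its loss over $T$ intervals is $O(\sqrt T)$ for every battery size, whereas the myopic policy can lose $\Omega(T)$.

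**Index Terms:** EV charging, energy storage, deadline scheduling, stochastic dynamic programming, net energy metering.

## I. Introduction

We study a household that operates an electric vehicle (EV) charger, flexible loads, rooftop solar and a battery behind one meter. Under net energy metering (NEM), an imported kWh costs more than an exported kWh earns. The devices therefore compete for local generation, and their schedules must be chosen jointly.

Jeon, Tong and Zhao [1] solved this problem when the battery's state-of-charge (SoC) constraint is nonbinding. Stored energy then has a constant value, and a myopic battery rule is optimal. The EV procrastinates its purchases, and all device decisions increase with renewable generation through six thresholds. The sufficient condition in [1] requires a capacity proportional to the horizon. For the parameters simulated there, it calls for more than 100 kWh, while the simulated battery holds 13.5 kWh.

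When the SoC limits bind, the value of stored energy depends on both the SoC and the remaining EV demand. This paper determines which parts of the threshold structure survive and what replaces the others.

### A. Related works

The closest work is [1], whose Theorems 2 and 3 we extend. Its abstract also announces a two-threshold net consumption and the optimality of procrastination in the presence of storage. Its theorems establish these properties for a nonbinding SoC. The net-zero zone for flexible loads is due to Alahmed and Tong [2]. The myopic storage rule comes from [3], where the optimality proof likewise keeps the SoC away from its limits.

Later work on procrastination omits the battery. Markovian supply and general time-varying NEM rates are treated in [4]. For many EVs under a flat tariff, [5] gives the net-consuming and net-producing decisions in closed form and leaves the net-zero zone to the Bellman equation. Our Proposition 1 adapts the marginal-value bounds used there.

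Threshold policies for finite storage without an EV appear in [6], and priority rules for deferrable tasks with storage appear in [7]. Girard [8] computes exact value functions for two storage units at one node. In inventory theory, monotone switching curves for two products sharing a facility [9] and the preservation of supermodularity in two dimensions [10] are close in spirit to our lossless case and to Lemma 1. With losses, the monotone response of the decisions fails.

Our approximate policy uses Lagrangian relaxation of a dynamic program (DP) [11] and the fixed-price argument of Gallego and van Ryzin [12]. The additional step is a variance bound that holds although the battery correlates the decisions over time.

### B. Summary of results and contributions

We make three contributions. First, we characterize an optimal policy with no assumption on the SoC (Theorem 1). The result covers deterministic time-varying NEM rates and any bounded renewable process. For a fixed forecast, it bounds the slope of every decision with respect to current generation. For a lossless battery, it recovers the monotone six-threshold form of [1] at every capacity. We also give tariff conditions under which the two outer thresholds of [1] remain exact (Proposition 1).

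Second, we prove a converse for each of the two battery modes, charging and not charging (Theorem 2). It shows that the slope bounds are sharp for every $\eta<1$. It also shows that no fixed number of thresholds describes when a lossy battery discharges.

Third, for independent renewables, we give a policy computed from a one-dimensional recursion. Its optimality gap has an explicit bound that does not depend on the capacity, the rate limits or the utilities (Theorem 3). The gap of the myopic policy can be linear in the horizon (Proposition 2).

We write $[x]^+=\max\{x,0\}$ and $[x]^-=\max\{-x,0\}$. The *slopes* of a function on an interval are its difference quotients there. Proofs are in Appendix A.

## II. Problem Formulation

We use the model of [1] with a more general renewable process and tariff. Intervals are indexed by $t=0,\dots,T-1$.

### A. EV charging, consumption, and storage model

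*a) Renewable generation $(r_t)$:* Generation is bounded. It is measured net of uncontrollable loads, so it may be negative. At the start of interval $t$, the controller observes $r_t$ and an exogenous information state $\omega_t$ in a Borel space. Given the past, the law of $(r_{t+1},\omega_{t+1})$ depends only on $\omega_t$. Independent generation, as in [1], corresponds to constant $\omega_t$. An arbitrary process is covered by letting $\omega_t$ be its history.

*b) Remaining charging demand $(y_t)$:* The EV's charging efficiency is normalized to one, and $y_0\in[0,T\bar v]$. The charge $v_t\in[0,\min\{\bar v,y_t\}]$ gives $y_{t+1}=y_t-v_t$.

*c) Flexible consumption $(\mathbf d_t)$:* Device $i\in\{1,\dots,I\}$ consumes $d_{ti}\in[0,\bar d_i]$ and has a continuous concave utility $U_{ti}$.

*d) Storage operation $(e_t)$:* With efficiencies $\eta_c,\eta_d\in(0,1]$, the SoC $s_t\in[0,B]$ evolves as
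$$s_{t+1}=s_t+\phi(e_t),\qquad \phi(e):=\eta_c[e]^+-[e]^-/\eta_d .$$
At SoC $s$, the feasible operations are $e\in[-\underline e',\bar e']$, where
$$\underline e':=\min\{\underline e,\eta_d s\},\qquad \bar e':=\min\{\bar e,(B-s)/\eta_c\}.$$
The constants $B,\bar v,\bar e,\underline e$ are positive. The round-trip efficiency is $\eta:=\eta_c\eta_d$.

### B. NEM tariff model

The net consumption $z_t=v_t+e_t+\sum_i d_{ti}-r_t$ is billed as
$$P_t(z_t)=\pi_t^+[z_t]^+-\pi_t^-[z_t]^- .$$
Stored energy has salvage value $\beta\ge0$, and unserved EV demand has unit penalty $\alpha$. The rates are deterministic and satisfy $0\le\pi_t^-\le\pi_t^+<\alpha$. This includes the time-of-use tariff of [1].

### C. Co-optimization of EV charging, consumption, and storage

The optimal expected surplus over causal policies is
$$J^*:=\max\ \mathbb E\Big[\sum_{t=0}^{T-1}\Big(\sum_iU_{ti}(d_{ti})-P_t(z_t)\Big)+\beta s_T-\alpha y_T\Big].\tag{1}$$
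The value of leaving energy $u$ to the flexible loads and the grid is
$$R_t(u):=\max_{\mathbf d}\Big\{\sum_iU_{ti}(d_i)-P_t\Big(\sum_id_i-u\Big)\Big\}.$$
This function is concave, with slopes in $[\pi_t^-,\pi_t^+]$.

For $(s,y)\in S:=[0,B]\times[0,T\bar v]$, let $A(s,y):=[0,\min\{\bar v,y\}]\times[-\underline e',\bar e']$. The Bellman equation is
$$V_t(s,y,r,\omega)=\max_{(v,e)\in A(s,y)}\big\{R_t(r-v-e)+\bar V_{t+1}(s+\phi(e),y-v)\big\}.\tag{2}$$
Here $\bar V_T(s,y)=\beta s-\alpha y$, and for $t<T-1$,
$$\bar V_{t+1}(s,y)=\mathbb E[V_{t+1}(s,y,r_{t+1},\omega_{t+1})\mid\omega_t=\omega].$$
We suppress the dependence of $\bar V_{t+1}$ on $\omega$. For fixed $(t,s,y,\omega)$, we write
$$Q(v,e):=\bar V_{t+1}(s+\phi(e),y-v).$$

## III. Procrastination Threshold Policy (Co-optimization with a Finite Battery)

Following [1], let $h_\theta(y):=\min\{\bar v,[y-\theta]^+\}$. The procrastination thresholds now depend on the SoC:
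$$\tau_t(s):=\max\ \operatorname*{argmax}_{0\le y\le T\bar v}\{\bar V_{t+1}(s,y)+\pi_t^+y\},$$
$$\delta_t(s):=\min\ \operatorname*{argmax}_{0\le y\le T\bar v}\{\bar V_{t+1}(s,y)+\pi_t^-y\}.$$
Let $l_{ti}^+$ be the smallest maximizer of $U_{ti}(d)-\pi_t^+d$, and let $l_{ti}^-$ be the largest maximizer of $U_{ti}(d)-\pi_t^-d$. Finally, put
$$\kappa:=\frac{\eta}{1-\eta}\ \text{ if }\eta<1,\qquad \kappa:=0\ \text{ if }\eta=1 .$$

**Theorem 1 (Optimal policy for every battery).** *Problem (1) has an optimal policy with the following properties. Fix $(t,s,y,\omega)$, regard the decisions as functions of $r$, and let $s'=s+\phi(e_t^*)$.*

*(a) There are thresholds $\Delta_t^+\le\Delta_t^-$, depending on $(s,y,\omega)$, such that*
$$z_t^*=\begin{cases}\Delta_t^+-r,& r<\Delta_t^+,\\ 0,&\Delta_t^+\le r\le\Delta_t^-,\\ \Delta_t^--r,& r>\Delta_t^-.\end{cases}$$
*The device decisions are continuous in $r$ and constant on each outer zone. The sum $v_t^*+e_t^*$ and each $d_{ti}^*$ have slopes in $[0,1]$.*

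*(b) The EV procrastinates:*
$$(v_t^*,d_{ti}^*)=\begin{cases}\big(h_{\tau_t(s')}(y),\ l_{ti}^+\big),& r\le\Delta_t^+,\\ \big(h_{\delta_t(s')}(y),\ l_{ti}^-\big),& r\ge\Delta_t^-.\end{cases}$$
*In between, there is a price $\nu\in[\pi_t^-,\pi_t^+]$ such that $d_{ti}^*$ maximizes $U_{ti}(d)-\nu d$ and $v_t^*=h_\theta(y)$ for a maximizer $\theta$ of $\bar V_{t+1}(s',\theta)+\nu\theta$. The functions $\tau_t$ and $\delta_t$ have slopes in $[0,1/\eta_c]$.*

*(c) There is a threshold $\Delta_t^c\in[-\infty,\infty]$ such that $e_t^*>0$ exactly when $r>\Delta_t^c$. The slopes in $r$ lie in the following ranges.*

| Mode | Slopes of $v_t^*$ | Slopes of $e_t^*$ |
|---|---|---|
| Not charging, $r\le\Delta_t^c$ | $[0,\,1+\kappa]$ | $[-\kappa,\,1]$ |
| Charging, $r>\Delta_t^c$ | $[-\kappa,\,1]$ | $[0,\,1+\kappa]$ |

*In particular, if $\eta=1$, then $v_t^*$, $e_t^*$ and every $d_{ti}^*$ are nondecreasing in $r$.* □

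As $r$ grows, a lossless battery thus moves in order through maximal discharge, partial discharge, idling, partial charge and maximal charge. Some of these ranges may be empty. Their four boundaries and $\Delta_t^\pm$ give the six-threshold form of [1, Theorem 2], now for the optimal policy at every capacity. If the SoC limits cannot be reached, $\bar V_{t+1}$ equals $\beta s$ plus a function of $y$ on the reachable states, and (2) becomes the myopic problem of [1].

For independent generation, Theorem 1 describes the whole dependence on $r_t$. For correlated generation, $r_t$ also changes the forecast, and the slope bounds concern only its direct effect.

The next result gives conditions under which the outer zones need no forecast at all.

**Proposition 1 (Closed-form thresholds).** *Let $n_t^+:=|\{k>t:\pi_k^+\le\pi_t^+\}|$ and $n_t^-:=|\{k>t:\pi_k^-<\pi_t^-\}|$. For all $s$ and $\omega$,*
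$$n_t^+\bar v\le\tau_t(s)\le(T-t-1)\bar v,\qquad 0\le\delta_t(s)\le n_t^-\bar v .$$
*The policy of Theorem 1 also satisfies the following.*

*(i) If $\pi_t^+\ge\beta/\eta_d$ and $\pi_t^+\ge\pi_k^+$ for all $k>t$, then $e_t^*=-\underline e'$ for $r\le\Delta_t^+$, and*
$$\Delta_t^+=\sum_il_{ti}^++h_{(T-t-1)\bar v}(y)-\underline e'.$$

*(ii) If $\pi_t^-\le\eta_c\beta$ and $\pi_t^-\le\pi_k^-$ for all $k>t$, then $e_t^*=\bar e'$ for $r\ge\Delta_t^-$, and*
$$\Delta_t^-=\sum_il_{ti}^-+\min\{\bar v,y\}+\bar e'.$$ □

Under the tariff of [1], (i) covers the on-peak period and the second off-peak period, and (ii) covers both off-peak periods. Where both apply, the net consumption formula of [1] is exact for any battery and any bounded renewable process.

## IV. Optimal Prosumer Decisions with a Lossy Battery

We now show that the negative slopes permitted by Theorem 1 occur. In this section $\eta<1$, there are no flexible loads, and $\bar v=y_0=1$. The tariff is flat and has the price ordering of [1]:
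$$0\le\pi^-<b^-\le b^+<\pi^+<\alpha,\qquad b^-:=\eta_c\beta,\quad b^+:=\beta/\eta_d .\tag{3}$$
By (3), the optimal action in the last interval is to finish the EV and to take $e$ as the projection of $r-y$ onto $[-\underline e',\bar e']$. We call this the *last-interval rule*.

**Theorem 2 (Converse to the slope bounds).** *Fix efficiencies with $\eta<1$ and prices satisfying (3). Let $\mathcal R$ be a compact interval, and let $e:\mathcal R\to(-1,1)$ satisfy $v(r):=r-e(r)\in(0,1)$ on $\mathcal R$. Suppose that either*

*(i) $e\le0$ and all slopes of $e$ lie in $(-\kappa,1)$, or*

*(ii) $e>0$ and all slopes of $e$ lie in $(0,1+\kappa)$.*

*Then there is an instance with $T\le3$ and independent generation in which, for every $r\in\mathcal R$, the only optimal first action at $r_0=r$ is $(v(r),e(r))$.* □

Hence no range in the table of Theorem 1 can be narrowed. In (i), the curve $e$ may leave zero and return as often as we like. The number of switches between idling and discharging is therefore unbounded, although a single threshold decides whether the battery charges. The monotone six-threshold form holds for all instances with given efficiencies if and only if $\eta=1$.

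A two-interval example shows why the EV may charge less when generation rises. Take $s_0=0$, $\underline e=1$, $\bar e=1/\eta$ and $B=2/\eta_d$. Let $r_1=0$ with probability $\rho$, and $r_1=1+\bar e$ otherwise. The last-interval rule gives
$$Q(v,e)=\text{const}+b^-e+\big(\rho b^++(1-\rho)\pi^-\big)v-\rho(\pi^+-b^+)[1-v-\eta e]^+ .$$
Both partial slopes lie strictly between $\pi^-$ and $\pi^+$, so the optimum has $v+e=r_0$ whenever this is feasible.

Choose $\rho$ slightly below $(b^--\pi^-)/(b^+-\pi^-)$. Moving energy from the battery to the EV is then profitable when $v+\eta e<1$ and unprofitable when $v+\eta e>1$. Consequently,
$$v_0^*=\frac{1-\eta r_0}{1-\eta},\qquad e_0^*=\frac{r_0-1}{1-\eta}\qquad\text{for }1\le r_0\le1/\eta .$$
With $\eta_c=\eta_d=0.95$, an 11% rise in generation takes the EV from its full rate to zero. The extra generation pays for the round trip through the battery. The household can then wait for later solar without risking a purchase.

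## V. Near-Optimal Procrastination from a One-Dimensional Recursion

The exact policy needs the bivariate function $\bar V_{t+1}$. The myopic policy avoids it by fixing the price of stored energy. We instead fix a price $q$ for EV energy and keep the SoC constraint. In this section, the $r_t$ are independent with known distributions.

Fix $\varepsilon>0$. To break ties, we use $g(x):=\varepsilon x(2-x)/(2T)$, which is increasing and strictly concave on $[0,1]$. Set $F_T(s)=\beta s$ and $\tilde F_t(s):=F_t(s)+g(s/B)$, and define
$$H_t(u):=\max_{0\le v\le\bar v}\{qv+g(v/\bar v)+R_t(u-v)\},\tag{4}$$
$$F_t(s):=\mathbb E\max_{-\underline e'\le e\le\bar e'}\{H_t(r_t-e)+\tilde F_{t+1}(s+\phi(e))\}.\tag{5}$$
The *plan* takes $e_t$ from (5), $\hat v_t$ from (4) at $u=r_t-e_t$, and a consumption $\mathbf d_t$ attaining $R_t(r_t-e_t-\hat v_t)$. Let $Y:=\sum_t\hat v_t$.

The *priced procrastination policy* applies the planned $e_t$ and $\mathbf d_t$. It overrides the planned EV charge only when the deadline or completion forces it to:
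$$v_t=\min\big\{y_t,\ \max\{\hat v_t,\ y_t-(T-t-1)\bar v\}\big\}.\tag{6}$$

**Theorem 3 (Optimality gap for every battery).** *Suppose the $r_t$ are independent. There is a price $q\le\alpha$ with $\mathbb EY=y_0$. For any such price, the priced procrastination policy is feasible and always completes the EV demand. Its expected surplus $J$ satisfies*
$$J^*-J\le\frac{\max_t\pi_t^+-\min_t\pi_t^-}{2\eta}\Big(\sum_{t=0}^{T-1}\operatorname{Var}r_t\Big)^{1/2}+\varepsilon .$$ □

When the SoC constraint is nonbinding, the myopic policy is exactly optimal and should be preferred. Otherwise it has no comparable guarantee.

**Proposition 2 (Linear loss of the myopic policy).** *Fix any efficiencies and a flat tariff satisfying (3). For every integer $n\ge1$ and every multiple $T$ of $3n$, there is a deterministic instance with $\underline e=1$ and $B=n/\eta_d$ on which the myopic policy of [1] loses at least $(\pi^+-b^+)T/6$.* □

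On these instances, Theorem 3 bounds the loss of the priced policy by $\varepsilon$.

## VI. Conclusion

Procrastination remains optimal when the battery's SoC limits bind. The monotone response to generation survives for a lossless battery. For a lossy battery it is replaced by sharp slope bounds, with reversals at rates up to $\eta/(1-\eta)$.

Our exact policy still requires a two-dimensional DP. The one-dimensional policy is within $O(\sqrt T)$ of optimal for independent generation with bounded variance. Extending that guarantee to correlated generation remains open.

## Appendix A: Proofs

Throughout, $\psi(x):=\phi^{-1}(x)=\max\{x/\eta_c,\eta_dx\}$. The function $\phi$ is increasing, concave and $(1/\eta_d)$-Lipschitz. The function $\psi$ is increasing, convex and $(1/\eta_c)$-Lipschitz.

### A. Structure of the optimal value function

Consider four directions in the $(s,y)$ plane:
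$$\mathcal D:=\{(1,0),\ (0,1),\ (\eta_c,1),\ (1/\eta_d,1)\}.$$
Call a concave function on a compact convex polygon *admissible* if it is affine on each tile of a finite tiling by convex polygons whose sides are parallel to vectors in $\mathcal D$. Equivalently, its hypograph is a polyhedron whose bounded edges project onto segments parallel to vectors in $\mathcal D$. Indeed, a projected edge cannot meet the interior of a tile, and conversely the projected upper facets form a tiling.

Let $\mathcal C_0$ be the set of admissible functions on $S$ that are nondecreasing in $s$. Let $\mathcal C$ be its closure in the space $C(S)$ of continuous functions with the uniform norm.

**Lemma 1.** *All functions $V_t(\cdot,\cdot,r,\omega)$ and $\bar V_{t+1}$ belong to $\mathcal C$.*

*Proof.* Two operations preserve admissibility.

- *Addition.* Overlay the two tilings. Every side of an intersection of two tiles lies in a side of one of them. In particular, $\mathcal C$ is a closed convex cone.
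- *Sup-convolution*, $(K\,\square\,W)(x)=\max_a\{K(a)+W(x-a)\}$. Its hypograph is the Minkowski sum of the two hypographs. The face of this sum exposed by a linear functional is the sum of the faces that the functional exposes in the summands. Each bounded edge of the sum is therefore parallel to a bounded edge of a summand.

Suppose first that $\bar V_{t+1}=W\in\mathcal C_0$ and that $R_t$ is piecewise linear. Substituting $a=(-\phi(e),v)$ in (2) shows that $V_t$ is the restriction of $K\,\square\,W$ to $S$, where
$$K(a):=R_t\big(r-a_2-\psi(-a_1)\big),\qquad a\in[-\eta_c\bar e,\underline e/\eta_d]\times[0,\bar v].$$
The function $K$ is concave because $R_t$ is concave and nondecreasing. The argument of $R_t$ equals $r-a_2+a_1/\eta_c$ for $a_1\le0$, and $r-a_2+\eta_da_1$ for $a_1\ge0$. Its level lines are parallel to $(\eta_c,1)$ and $(1/\eta_d,1)$, respectively.

Cutting along $a_1=0$ and along the level lines at the breakpoints of $R_t$ shows that $K$ is admissible. So are $K\,\square\,W$ and its restriction to the rectangle $S$.

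Moreover, $V_t$ is nondecreasing in $s$. From a higher SoC, use the same action, reducing the charge if it would overfill the battery. Neither term of (2) decreases. Hence $V_t\in\mathcal C_0$.

In general, approximate $\bar V_{t+1}\in\mathcal C$ by members of $\mathcal C_0$. Approximate $R_t$ by piecewise linear interpolants on the relevant compact interval. The right side of (2) changes by at most the sum of the two uniform errors, so $V_t\in\mathcal C$.

As an element of the separable space $C(S)$, $V_t$ depends continuously on $(r,\bar V_{t+1})$. Inductively, it is Borel in $(r,\omega)$ and bounded for bounded $r$. Its conditional mean is then Borel in the preceding information state and lies in the closed convex set $\mathcal C$. Backward induction from $\bar V_T\in\mathcal C_0$ completes the proof. ∎

In particular, $\bar V_{t+1}$ is continuous, concave and nondecreasing in $s$. Therefore $Q$ is continuous and concave.

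### B. Dividing energy between the EV and the battery

**Lemma 2.** *Let $f$ be concave on a compact convex polygon $D$ and affine on each tile of a finite tiling by convex polygons. Let $\ell$ be a nonzero linear form, and let $u\ne0$ satisfy $\ell(u)=0$. For $c\in\ell(D)$, let $x(c)$ be the maximizer of $f$ on $D\cap\{\ell=c\}$ that lies furthest in direction $u$. Then $x$ is continuous and piecewise affine, and it runs along sides of tiles.*

*Proof.* The maximum value $\hat f(c)$ is concave and piecewise affine. On a closed interval $L$ where it is affine, the maximizers form the polytope
$$\{x\in D:\ell(x)\in L,\ f(x)\ge\hat f(\ell(x))\}.$$
The point $x(c)$ traces the boundary of this polytope on the side facing $u$. It is therefore continuous and piecewise affine on $L$, and hence on $\ell(D)$.

If $x(c)$ were interior to a tile, $f$ would be constant along $u$ near $x(c)$. This contradicts the choice of $x(c)$. ∎

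For $m\in M:=[-\underline e',\min\{\bar v,y\}+\bar e']$, define
$$G(m):=\max\{Q(v,e):(v,e)\in A(s,y),\ v+e=m\}.\tag{7}$$
This function is continuous and concave.

**Lemma 3.** *There is a maximizer $(m-e(m),e(m))$ of (7), jointly Borel in $(m,s,y,\omega)$, such that for all $m<\tilde m$,*
$$\begin{aligned}0&\le[e(\tilde m)]^+-[e(m)]^+\le(1+\kappa)(\tilde m-m),\\ -(\tilde m-m)&\le[e(\tilde m)]^--[e(m)]^-\le\kappa(\tilde m-m).\end{aligned}\tag{8}$$

*Proof.* First let $W=\bar V_{t+1}\in\mathcal C_0$. If $y=0$, take $e(m)=m$. Otherwise, cut $A(s,y)$ along $e=0$ and pull back the tiling of $W$ on each part. Then $Q$ is affine on every tile. In the $(v,e)$ plane, the possible side directions are $(1,0)$, $(0,1)$ and $(-1,1)$, together with
$$(-\eta,1)\ \text{ in }\{e\ge0\},\qquad(1,-\eta)\ \text{ in }\{e\le0\}.$$

Apply Lemma 2 with $\ell=v+e$. Since $v+e=m$ increases along the path, the path never runs parallel to $(-1,1)$.

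- If $\eta<1$, the derivative of $e(m)$ lies in $\{0,1,1+\kappa\}$ where $e>0$, and in $\{0,1,-\kappa\}$ where $e<0$.
- If $\eta=1$, both additional directions are parallel to $(-1,1)$, so the derivative is $0$ or $1$.

In either case, (8) follows.

For general $W\in\mathcal C$, let $\Gamma(W,s,y)$ be the set of maximizing selections that satisfy (8). Extend each by constants from $M$ to $[-\underline e,\bar v+\bar e]$. These functions are uniformly bounded and uniformly Lipschitz, so they lie in one compact set for the uniform norm.

The endpoints of $M$, and those of the feasible segment in (7), vary continuously with $(s,y,m)$. Hence $\Gamma$ has a closed graph. It is nonempty on $\mathcal C_0\times S$, and therefore on $\mathcal C\times S$ by compactness. A closed-graph map from a metric space to the nonempty subsets of a compact metric space has a Borel selection [13]. ∎

### C. Proof of Theorem 1

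By Lemma 3, the EV and the battery act as one device with consumption $m$ and concave utility $G$. It remains to maximize
$$G(m)+\sum_iU_{ti}(d_i)-P_t\Big(m+\sum_id_i-r\Big).\tag{9}$$
We follow the allocation argument of [2], allowing for ties.

*(a)* Let $\underline x(\nu)$ and $\bar x(\nu)$ be the coordinatewise smallest and largest maximizers $x=(m,\mathbf d)$ of
$$G(m)-\nu m+\sum_i\big(U_{ti}(d_i)-\nu d_i\big).$$
For $\nu'<\nu$ we have $\underline x(\nu')\ge\bar x(\nu)$. The segments joining $\underline x(\nu)$ to $\bar x(\nu)$, for $\nu\in[\pi_t^-,\pi_t^+]$, thus form a chain in the coordinatewise order.

Let $\Delta_t^+$ and $\Delta_t^-$ be the coordinate sums of $\underline x(\pi_t^+)$ and $\bar x(\pi_t^-)$. The sums attained at price $\nu$ form an interval that depends upper semicontinuously on $\nu$. The coordinate sum therefore maps the chain bijectively onto $[\Delta_t^+,\Delta_t^-]$.

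Choose the point of the chain whose sum is nearest to $r$. This gives the stated $z_t^*$. The associated price $\nu$ is a subgradient of $P_t$ at $z_t^*$, taking $\nu=\pi_t^+$ for $r<\Delta_t^+$ and $\nu=\pi_t^-$ for $r>\Delta_t^-$. Hence the point maximizes (9).

All coordinates are nondecreasing in $r$ and their sum is 1-Lipschitz, so each has slopes in $[0,1]$. Split $m$ as in Lemma 3. Extreme maximizers are semicontinuous in the data, so the resulting policy is Borel. It attains (2) and is therefore optimal.

*(b)* The pair $(v_t^*,e_t^*)$ maximizes $Q(v,e)-\nu(v+e)$. Thus $y-v_t^*$ maximizes the concave function $\theta\mapsto\bar V_{t+1}(s',\theta)+\nu\theta$ on $[[y-\bar v]^+,y]$. It is the projection onto this interval of a maximizer $\theta$ over $[0,T\bar v]$, which gives $v_t^*=h_\theta(y)$.

For $r\le\Delta_t^+$, we chose the smallest optimal $m$ at price $\pi_t^+$. Then $v_t^*$ is the smallest optimal charge given $e_t^*$, so we may take $\theta=\tau_t(s')$. The case $r\ge\Delta_t^-$ is symmetric.

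For the slopes of the thresholds, first take $W\in\mathcal C_0$. Apply Lemma 2 to $W(s,y)+\nu y$ with $\ell=s$. The largest maximizer $\theta(s)$ has derivative in $\{0,\eta_d,1/\eta_c\}$. Hence, for $s<\tilde s$,
$$0\le\theta(\tilde s)-\theta(s)\le(\tilde s-s)/\eta_c.\tag{10}$$

Now take $W\in\mathcal C$ and fix $s<\tilde s$. For all but countably many real $\nu$, the maximizers at $s$ and $\tilde s$ are unique. They are then limits of the maximizers of approximating functions, so they satisfy (10). Maximizers are nondecreasing in $\nu$. Letting $\nu\downarrow\pi_t^+$ and $\nu\uparrow\pi_t^-$ through such values gives (10) for $\tau_t$ and $\delta_t$.

*(c)* By (a) and (8), $[e_t^*]^+$ is continuous and nondecreasing in $r$. This defines $\Delta_t^c$. The table follows from (8), the identity $v_t^*=m-e_t^*$, and the fact that $m$ has slopes in $[0,1]$. ∎

### D. Proof of Proposition 1

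Write $W=\bar V_{t+1}$. Each comparison below starts from one state and causally imitates an optimal policy for another.

*Lower bound on $\tau_t$.* Let $y<\tilde y\le n_t^+\bar v$. From $\tilde y$, imitate the policy for $y$. Add $\tilde y-y$ units of charging as early as possible in the intervals with $\pi_k^+\le\pi_t^+$. On every path, their unused charging capacity is at least $n_t^+\bar v-y$, which suffices. Each added unit costs at most $\pi_t^+$. Thus $W+\pi_t^+y$ is nondecreasing on $[0,n_t^+\bar v]$.

*Upper bound on $\tau_t$.* For $y\ge(T-t-1)\bar v$, the remaining demand never restricts charging, so $W+\alpha y$ is constant in $y$. Since $\alpha>\pi_t^+$, the function $W+\pi_t^+y$ is strictly decreasing there.

*Bound on $\delta_t$.* Let $n_t^-\bar v\le y<\tilde y$. From $y$, imitate the policy for $\tilde y$. Omit the first $\tilde y-y$ units that it charges in intervals with $\pi_k^-\ge\pi_t^-$, or all such units if there are fewer.

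This is feasible. Until the quota is used up, total charging is at most $n_t^-\bar v\le y$. Afterwards it is at most $\tilde y-(\tilde y-y)=y$. Each omitted unit saves at least $\pi_t^-$, and each unused unit of the quota saves $\alpha$. Thus $W+\pi_t^-y$ is nonincreasing for $y\ge n_t^-\bar v$.

*(i)* The bounds give $\tau_t=(T-t-1)\bar v$. Let $s<\tilde s$. From $s$, imitate the policy for $\tilde s$, reducing a discharge whenever the SoC would become negative. The SoC difference stays nonnegative and changes only at these reductions.

A unit decrease in the difference raises net consumption by $\eta_d$, at a cost of at most $\eta_d\pi_t^+$. A unit of difference left at time $T$ costs $\beta\le\eta_d\pi_t^+$. So the slopes of $W$ in $s$ are at most $\eta_d\pi_t^+$, and $Q(v,e)-\pi_t^+e$ is nonincreasing in $e$. Minimality of $m$ then forces $e_t^*=-\underline e'$ for $r\le\Delta_t^+$. Theorem 1(b) gives the formula for $\Delta_t^+$.

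*(ii)* Here $\delta_t=0$. From $\tilde s$, imitate the policy for $s$, reducing a charge whenever the SoC would exceed $B$. A unit decrease in the SoC difference saves at least $\pi_t^-/\eta_c$. A unit left at time $T$ earns $\beta\ge\pi_t^-/\eta_c$. Hence $Q(v,e)-\pi_t^-e$ is nondecreasing in $e$. Maximality of $m$ forces $e_t^*=\bar e'$ for $r\ge\Delta_t^-$, and the formula follows. ∎

### E. Proof of Theorem 2

It suffices to construct an instance in which, for each $r\in\mathcal R$, the function $Q$ at $t=0$ has two properties:

1. The target $(v(r),e(r))$ is its unique maximizer on the line $v+e=r$.
2. It has a supergradient $(\nu,\nu)$ at the target, with $\pi^-<\nu<\pi^+$.

Indeed, $P_0(z)>\nu z$ for $z\ne0$, so property 2 makes every action off that line strictly worse than the target. Below, $Q_v$ and $Q_e$ denote partial derivatives.

**Case (i).** Take $T=2$, $\underline e=1$, $\bar e=1+1/\eta$, $s_0=2/\eta_d$ and $B=s_0+\eta_c$. Let $r_1=-1$ with probability $\rho$, and $r_1=1-\xi$ otherwise. The variable $\xi\le1$ has a continuous distribution function $\Phi$. Both $\rho$ and $\Phi$ are chosen below.

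After any feasible first action, the battery limits at $t=1$ are $\underline e'=1$ and $\bar e'=1-\phi(e)/\eta_c$. Put $w:=v+\phi(e)/\eta_c-1$. The last-interval rule gives
$$\begin{aligned}Q={}&\text{const}+\beta\phi(e)+\big(\rho\pi^++(1-\rho)b^+\big)v\\&-(1-\rho)\,\mathbb E\big\{(b^+-b^-)[v-\xi]^++(b^--\pi^-)[w-\xi]^+\big\}.\end{aligned}$$
For $e\le0$, we have $w=v+e/\eta-1$. Set $\gamma:=1-\pi^-/b^-\in(0,1]$. Using $1/\eta-1=(b^+-b^-)/b^-$, and taking the left derivative at $e=0$, we obtain
$$Q_v-Q_e=\rho(\pi^+-b^+)-(1-\rho)(b^+-b^-)\big(\Phi(v)-\gamma\Phi(w)\big).\tag{11}$$

Along the target curve, $v(r)$ and $w(r)=r+e(r)/\kappa-1$ are continuous and strictly increasing, by the slope hypothesis. They satisfy
$$-1-1/\eta<w(r)<0<v(r)<1 .$$
We can therefore choose $\Phi$ supported and strictly increasing on $[-1-1/\eta,1]$, with
$$\Phi(w(r))=\frac{v(r)}3,\qquad\Phi(v(r))=\frac{1+\gamma v(r)}3\qquad(r\in\mathcal R).$$
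Choose $\rho\in(0,1)$ so that $3\rho(\pi^+-b^+)=(1-\rho)(b^+-b^-)$. Then (11) vanishes at every target.

On the part of the line $v+e=r$ with $e\le0$, increasing $v$ decreases $w$, so (11) is strictly decreasing in $v$. The common derivative $\nu=Q_v$ at the target lies between $\rho\pi^++(1-\rho)\pi^-$ and $\rho\pi^++(1-\rho)b^+$. Hence $\nu\in(\pi^-,\pi^+)$.

If $e(r)<0$, concavity now gives both properties. Suppose $e(r)=0$. The function $Q$ is concave and continuously differentiable in $(v,\phi(e))$, with gradient $(\nu,\eta_d\nu)$ at the target. Also $\phi(e)\le e/\eta_d$, with strict inequality for $e>0$. Hence $(\nu,\nu)$ is again a supergradient, and every point of the line with $e>0$ is strictly worse.

**Case (ii).** Take $T=3$, $\bar e=1$, $\underline e=3$, $s_0=1/\eta_d$ and $B=3/\eta_d$. Choose $r_1$ and $r_2$ independently as follows.

- Let $r_1=-\xi$ with probability $\rho$, and $r_1=2$ otherwise. Here $\xi\in[0,2]$ has a continuous distribution function $\Phi$.
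- Let $r_2=-\zeta$. With probability $\lambda$, $\zeta=1+\eta+\eta\chi$, where $\chi$ is uniform on $[0,1]$. Otherwise $\zeta=0$.

Consider a first action with $v,e\in(0,1)$, so that $\eta_ds_1=1+\eta e$.

If $r_1=2$, Proposition 1(ii) shows that it is optimal to finish the EV, charge the battery by $1$, and export $v$. By the last-interval rule, the remaining reward is
$$\pi^-v+\beta s_1+b^--b^+\zeta-(\pi^+-b^+)[\zeta-1-\eta-\eta e]^+ .$$

If $r_1=-\xi$, the total remaining need is $N=1-v+\xi+\zeta$. Serving it immediately, from the battery first, earns
$$\beta s_1-b^+N-(\pi^+-b^+)[N-\eta_ds_1]^+=\min_{p\in\{b^+,\pi^+\}}p(\eta_ds_1-N).$$
No policy earns more on any path. Indeed, for either value of $p$, we have $P_t(z)\ge pz$, $\alpha\ge p$, $\beta\le p\eta_d$ and $e_1+e_2\ge\eta_d(s_3-s_1)$. These inequalities bound the reward by $p(\eta_ds_1-N)$.

With $w:=v+\eta e$, it follows that
$$\begin{aligned}Q={}&\text{const}+b^-e+\big(\rho b^++(1-\rho)\pi^-\big)v\\&-(\pi^+-b^+)\big\{\rho\,\mathbb E[\xi+\zeta-w]^++(1-\rho)\lambda\eta\,\mathbb E[\chi-e]^+\big\}.\end{aligned}$$
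Since $w<1+\eta$, we have $\Pr(\xi+\zeta>w)=\lambda+(1-\lambda)(1-\Phi(w))$.

For $\rho\in(0,1)$, define $\lambda\in(0,1)$ by $\rho(1-\eta)(1-\lambda)=(1-\rho)\eta\lambda$. Call this common value $C>0$. Then
$$Q_v-Q_e=D(\rho)+(\pi^+-b^+)\,C\,\big(e-\Phi(w)\big),\tag{12}$$
where
$$D(\rho):=\rho b^++(1-\rho)\pi^--b^-+(\pi^+-b^+)\rho(1-\eta)\lambda .$$
The function $D$ is continuous, negative near $0$ and positive near $1$. Choose $\rho$ with $D(\rho)=0$.

Along the target curve, $e(r)\in(0,1)$ and $w(r)=r-e(r)/(1+\kappa)\in(0,2)$ are continuous and strictly increasing. We can therefore choose $\Phi$ with $\Phi(w(r))=e(r)$ on $\mathcal R$.

Then (12) vanishes at the target and is strictly decreasing in $v$ along $v+e=r$ near it. The common derivative lies between $\rho b^++(1-\rho)\pi^-$ and $\rho\pi^++(1-\rho)\pi^-$, hence in $(\pi^-,\pi^+)$. Concavity of $Q$ gives both properties. ∎

### F. Proof of Theorem 3

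*Step 1: The price exists.* The functions $H_t$ and $F_t$ are continuous, concave and nondecreasing. For $F_t$, concavity follows by writing $e=\psi(s'-s)$ and maximizing over the next SoC $s'$. Monotonicity follows as in Lemma 1.

The term $g$ makes the maximizers in (4) and (5) unique. By the maximum theorem and induction, they are continuous in $q$ and the state. Dominated convergence then shows that $\mathbb EY$ is continuous in $q$. We have $Y=0$ for $q<-\varepsilon/(T\bar v)$, and $Y=T\bar v$ for $q=\alpha$. So some $q\le\alpha$ gives $\mathbb EY=y_0$.

*Step 2: The plan bounds the optimum.* Let $\hat J$ be the plan's expected utility, minus its payments, plus its salvage value. The tie-breaking terms total at most $\varepsilon$, so
$$F_0(s_0)\le\hat J+qy_0+\varepsilon .$$
An optimal policy for (1) is feasible in (4)–(5). It satisfies $q\sum_tv_t=q(y_0-y_T)\ge qy_0-\alpha y_T$. Since $g\ge0$, this gives $F_0(s_0)\ge J^*+qy_0$. Therefore
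$$\hat J\ge J^*-\varepsilon.\tag{13}$$

*Step 3: The variance of $Y$.* We use an exchange fact. Let $f_1,f_2$ be concave on intervals, and suppose $f_1(x)+f_2(c-x)$ has a unique maximizer $x(c)$. Then $x(c)$ and $c-x(c)$ are both nondecreasing. Indeed, if $c<\tilde c$ and $x(c)>x(\tilde c)$, exchanging the two choices is feasible and does not lower their total value, by concavity of $f_2$. This contradicts uniqueness. The second claim is symmetric.

Apply this fact to (4), and twice to (5). With $u_t:=r_t-e_t$, we obtain:

- $\hat v_t$ has slopes in $[0,1]$ as a function of $u_t$;
- $e_t$ and $u_t$ are nondecreasing in $r_t$ for fixed $s_t$;
- $s_{t+1}$ and $s_t-s_{t+1}$ are nondecreasing in $s_t$ for fixed $r_t$.

Increase one coordinate $r_k$ by $x\ge0$, and let $\Delta$ denote the resulting change in a quantity. Then
$$0\le\Delta e_k\le x,\qquad\Delta u_k=x-\Delta e_k,\qquad0\le\Delta s_{k+1}\le\Delta e_k/\eta_d .$$
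For $t>k$, the identity $e_t=\psi(s_{t+1}-s_t)$ gives
$$0\le\Delta s_{t+1}\le\Delta s_t,\qquad0\le\Delta u_t\le(\Delta s_t-\Delta s_{t+1})/\eta_c .$$
Summing over $t$,
$$0\le\Delta Y\le\sum_{t\ge k}\Delta u_t\le x-\Delta e_k+\Delta e_k/\eta\le x/\eta .$$

Let $Y^{(k)}$ be the value of $Y$ when $r_k$ is replaced by an independent copy. For independent inputs, the Efron–Stein inequality [14, Theorem 3.1] states that $\operatorname{Var}Y\le\frac12\sum_k\mathbb E(Y-Y^{(k)})^2$. Hence
$$\operatorname{Var}Y\le\eta^{-2}\sum_k\operatorname{Var}r_k.\tag{14}$$

*Step 4: The cost of the overrides.* By (6) and induction, $0\le y_t\le(T-t)\bar v$. Thus $v_t$ is feasible and $y_T=0$.

If $v_t>\hat v_t$, then $y_{t+1}=(T-t-1)\bar v$, and every later charge equals $\bar v$. If $v_t<\hat v_t$, then $y_{t+1}=0$, and every later charge is zero. On each path, all nonzero overrides therefore have the same sign, and they sum to $y_0-Y$.

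The battery and the flexible loads follow the plan. The payment thus exceeds the planned payment by at most
$$\big(\max_t\pi_t^+\big)[y_0-Y]^+-\big(\min_t\pi_t^-\big)[Y-y_0]^+ .$$
Since $\mathbb EY=y_0$, both brackets have mean $\frac12\mathbb E|Y-y_0|\le\frac12\sqrt{\operatorname{Var}Y}$. Combining this with (13) and (14) proves the theorem. ∎

### G. Proof of Proposition 2

Take $s_0=y_0=0$, $\bar e=1/\eta$, and one flexible load with $\bar d=1$. Put $u=(b^++\pi^+)/2$. Repeat the following three phases, each of $n$ intervals:

1. $r_t=1/\eta$ and $U_t(d)=0$;
2. $r_t=0$ and $U_t(d)=ud$;
3. $r_t=0$ and $U_t(d)=\alpha d$.

The myopic policy maximizes $U_t(d)-P_t(z)+\beta\phi(e)$ over feasible actions. It fills the battery in phase 1. It empties the battery in phase 2, because $u>b^+$. It then buys $n$ units in phase 3.

A policy that consumes nothing in phase 2 and discharges in phase 3 gains $n(\pi^+-u)$ per cycle. Over $T/(3n)$ cycles, the gain is $(\pi^+-b^+)T/6$. ∎

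## Appendix B: Algorithm

**Algorithm 1 (Priced procrastination policy).**

*Offline:* Find $q\le\alpha$ with $\mathbb EY=y_0$. Each trial value of $q$ requires only the one-dimensional recursion (4)–(5) and the mean EV charge of its plan.

*In interval $t$, given $(s_t,y_t,r_t)$:*

1. Take $e_t$ as the maximizer in (5).
2. Take $\hat v_t$ as the maximizer in (4) at $u=r_t-e_t$.
3. Take a consumption $\mathbf d_t$ attaining $R_t(r_t-e_t-\hat v_t)$.
4. Compute $v_t$ from (6), apply $(v_t,e_t,\mathbf d_t)$, and settle the balance with the grid.
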